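\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,indentfirst}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Cbc}{C_{\mathrm{bc}}}
\newcommand{\Cmac}{C_{\mathrm{mac}}}
\newcommand{\Ccut}{C_{\mathrm{cut}}}
\newcommand{\Cpot}{C_{\mathrm{pot}}}
\newcommand{\Csat}{C_{\mathrm{sat}}}
\newcommand{\E}{\mathbb{E}}

\title{Superactivation and Potential Capacities of the Relay Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the capacity of discrete memoryless relay channels is far from additive under parallel use, and we compute the largest gain exactly in two settings. First, a relay channel of arbitrarily small capacity, together with a noiseless relay channel whose capacity and two cut capacities all equal one bit, can have arbitrarily large capacity. Second, we give a single-letter formula for the most that a relay channel can add to the capacity of another, provided that it has orthogonal sender components and that independent inputs achieve its multiple-access cut. The formula involves a channel simulation cost. Third, for every relay channel, we give a single-letter formula for the most that it can add to a partner whose capacity equals both of that partner's cut capacities. This last formula is a repaired version of a recently proposed, and recently refuted, capacity characterization.
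\end{abstract}

\section{Introduction}

The capacity of the three-node relay channel of van der Meulen \cite{van71} is unknown in general. Cover and El Gamal \cite{cov79} gave the cutset upper bound and the basic relaying schemes, and El Gamal, Gohari and Nair \cite{el22} strengthened the upper bound. Ponniah \cite{pon26} recently claimed that the capacity is the largest of one decode-forward rate and two compress-forward rates. Shiu \cite{shi26} refuted this claim with a channel $\mathcal R$ made of two relay channels in parallel, namely a noiseless direct link and a noisy two-hop path. The capacities of the two parts add up, and the proposed expression falls short of their sum.

Parallel use is therefore a test that every capacity formula must pass, which raises the question of how the capacity itself behaves. One effect is well known. If two channels are limited by different cuts, each can use the slack of the other \cite{lia07}. For networks of independent point-to-point links, such as $\mathcal R$, the capacity is the minimum cut \cite{koe11}, and nothing else can happen. One might expect, then, that a channel carrying at most one bit across \emph{each} cut adds at most one bit to any partner.

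In this paper, we show that this expectation fails by an unbounded amount, and we identify what replaces it.
\begin{itemize}
\item A noiseless channel with one bit across each cut can raise the capacity of a partner from $\varepsilon$ to $1/\varepsilon$ (Theorem \ref{thm:super}).
\item Consider a channel with orthogonal sender components whose multiple-access cut is achieved by independent inputs. The most that it can add to a partner is that cut plus the cost of simulating the relay's observation (Theorem \ref{thm:pot}). For example, $\mathcal R$ has capacity $1.188\ldots$ bits and can add up to $1.377\ldots$ bits.
\item For an arbitrary relay channel, the most that it can add to a partner with no slack in either cut has a single-letter formula (Theorem \ref{thm:sat}). The formula is obtained from the compress-forward rate of \cite{pon26} by letting the compression kernel depend on the source input.
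\end{itemize}

The notions of superactivation and potential capacity come from quantum information theory, where they are due to Smith and Yard \cite{smi08} and to Winter and Yang \cite{win16}. The closest classical result on unbounded gains is that of Noorzad, Effros and Langberg \cite{noo18}, where a node that sees the messages of a multiple-access channel helps the encoders over links of small rate. In our result there is one message, no extra node, and a partner of negligible capacity. Recent related work includes a two-letter gain for Marton's inner bound \cite{hua26} and entanglement assistance for relay channels \cite{miz26}.

We also use several existing ideas. The simulation cost is that of Montina, Pfaffhauser and Wolf \cite{mon13}, and the upper bound in Theorem \ref{thm:pot} is an edge-removal argument in the spirit of \cite{jal11}. In the partners that we build for Theorems \ref{thm:super} and \ref{thm:pot}, the relay observes only the channel state, as in Ahlswede and Han \cite{ahl83}. These partners exploit the gap between one-way and two-round communication for the index function \cite{kre99}. The two rate expressions in Theorem \ref{thm:sat} appear, with further constraints, in the upper bound of \cite{el22}, and the auxiliary variable in Lemma \ref{lem:egn} is taken from there. Our contribution to that theorem is that these expressions bound the gain over an arbitrary saturated partner, and that the bound is exact.

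Section \ref{sec:model} gives the definitions and the results. Section \ref{sec:proofs} contains the constructions and proofs, and Section \ref{sec:conclusion} discusses what remains open.

\subsection*{Notation}
Alphabets are finite and are written in calligraphic letters. Logarithms are to base $2$, $h_2$ is the binary entropy function, and $[n]=\{1,\dots,n\}$. We write $X,U,Z,Y$ for the source input, relay input, relay observation and destination observation. These are $X_s,X_r,Y_r,Y_d$ in \cite{shi26}. The corresponding variables of a second channel carry primes.

\section{Relay Channel and Potential Capacities}\label{sec:model}

A discrete memoryless relay channel is a kernel $W(y,z|x,u)$. In a code of length $n$, the source maps a uniform message $M$ to $X^n$, the relay chooses $U_i$ as a function of $Z^{i-1}$, and the destination estimates $M$ from $Y^n$. The capacity $C(W)$ is the supremum of the rates achievable with vanishing error probability. A fixed relay strategy turns $n$ channel uses into a point-to-point channel. Hence Shannon's theorem and Fano's inequality give
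\begin{equation}\label{eq:multi}
C(W)=\sup \tfrac1n I(M;Y^n),
\end{equation}
where the supremum is over $n$, all distributions of $M$, and all source and relay encoders.

The two cut capacities and the cutset bound $C(W)\le\Ccut(W)$ of \cite{cov79} are given by
\begin{gather*}
\Cbc(W)=\max_{p(x,u)}I(X;Y,Z|U),\qquad \Cmac(W)=\max_{p(x,u)}I(X,U;Y),\\
\Ccut(W)=\max_{p(x,u)}\min\{I(X;Y,Z|U),\,I(X,U;Y)\}.
\end{gather*}
We call a relay channel $V$ \emph{saturated} if $C(V)=\Cbc(V)=\Cmac(V)$.

In the product $W\times V$, the same three nodes use both channels in every time slot, and the two channels have independent noises. We define the \emph{potential capacity} and the \emph{saturated potential capacity} of $W$ by
\begin{align*}
\Cpot(W)&=\sup_{V}\,\bigl[C(W\times V)-C(V)\bigr],\\
\Csat(W)&=\sup_{V\text{ saturated}}\bigl[C(W\times V)-C(V)\bigr].
\end{align*}
Separate coding shows that $C(W)\le \Csat(W)\le \Cpot(W)$.

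One family of channels plays a special role. In the \emph{tunable link} $\mathcal L_{k,N}$, the source inputs a table of $N$ words of $k$ bits each. The relay inputs an address in $[N]$ and a $k$-bit word. The relay observes the addressed entry of the table, and the destination observes the relay's word. This is a noiseless two-hop link in which the relay listens to one of $N$ subchannels at a time. For every $N$ it is saturated, with
\[
C(\mathcal L_{k,N})=\Cbc(\mathcal L_{k,N})=\Cmac(\mathcal L_{k,N})=k .
\]

\begin{theorem}[Superactivation]\label{thm:super}
For every $\varepsilon>0$, there are a relay channel $W$ and an integer $N$ such that
\[
C(W)\le\varepsilon\qquad\text{and}\qquad C(W\times\mathcal L_{1,N})\ge 1/\varepsilon .
\]
\end{theorem}

We say that $W$ has \emph{conditionally independent outputs} if
\[
W(y,z|x,u)=W_d(y|x,u)\,W_r(z|x,u).
\]
Let $\mathcal K(W_r)$ be the set of channels from $X$ to a tuple $K=(K_u)_{u\in\mathcal U}\in\mathcal Z^{\mathcal U}$ such that, for all $x$ and $u$, the law of $K_u$ given $X=x$ is $W_r(\cdot|x,u)$. The \emph{simulation cost} is
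\[
\sigma(W)=\max_{p(x)}\ \min_{\mathcal K(W_r)}I(X;K).
\]
If $W_r$ does not depend on $u$, then $\sigma(W)$ is the capacity of $W_r$.

Following \cite{el05}, we say that $W$ has \emph{orthogonal sender components} if $X=(A,B)$ and $W=W_d(y|b,u)W_r(z|a,u)$. In this case $X$ may be replaced by $A$ in the definition of $\sigma(W)$.

\begin{theorem}[Potential capacity]\label{thm:pot}
If $W$ has conditionally independent outputs, then
\[
\max\{\sigma(W),\Cmac(W)\}\le \Cpot(W)\le \sigma(W)+\Cmac(W).
\]
If $W$ has orthogonal sender components and $\Cmac(W)=\max_{p(b)p(u)}I(B,U;Y)$, then
\[
\Cpot(W)=\sigma(W)+\Cmac(W).
\]
\end{theorem}

The exact formula covers all networks of three independent links. It also covers all two-hop channels $W_d(y|u)W_r(z|x,u)$, including half-duplex channels and channels with self-interference. The channel $\mathcal R$ of \cite{shi26} has binary inputs $A,B,U$ and outputs $Z=A\oplus N_1$ and $Y=(B,U\oplus N_2)$, where $N_1,N_2$ are independent $\mathrm{Bern}(1/4)$ noises. We obtain
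\[
C(\mathcal R)=2-h_2(1/4),\qquad \Cpot(\mathcal R)=3-2h_2(1/4).
\]
For the tunable link, $K$ determines the whole table, so $\Cpot(\mathcal L_{k,N})=(N+1)k$.

For the third result, let $W$ be arbitrary. Consider joint distributions of the form
\begin{equation}\label{eq:joint}
p(x,u)\,W(y,z|x,u)\,p(t|x,u,z),
\end{equation}
and define
\begin{align}
F_1&=I(X;Y,T|U)-I(X;T|U,Z)\nonumber\\
&=I(X;Z|U)+I(X;Y|U,T)-I(X;Z|U,T),\label{eq:F1}\\
F_2&=I(X,U;Y)-I(T;Z|X,U,Y)\nonumber\\
&=H(Y)-H(Y,Z|X,U)+H(Z|X,U,Y,T).\label{eq:F2}
\end{align}
Let $C^*(W)$ be the maximum of $\min\{F_1,F_2\}$ over \eqref{eq:joint}. For each $u$, apply the support lemma \cite[Appendix C]{el11} to preserve $p(x,z|u)$ and the $T$-dependent parts of \eqref{eq:F1} and \eqref{eq:F2}. This shows that $|\mathcal T|\le|\mathcal X||\mathcal Z|+1$ suffices, so the maximum exists.

\begin{theorem}[Saturated potential capacity]\label{thm:sat}
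For every relay channel $W$,
\[
\Csat(W)=C^*(W).
\]
More precisely, every relay channel $V$ satisfies
\begin{equation}\label{eq:satupper}
C(W\times V)\le C^*(W)+\max\{\Cbc(V),\Cmac(V)\},
\end{equation}
and every integer $k>\log(|\mathcal X||\mathcal U||\mathcal Z|)$ satisfies
\begin{equation}\label{eq:satlower}
\lim_{N\to\infty}C(W\times\mathcal L_{k,N})=C^*(W)+k .
\end{equation}
\end{theorem}

\begin{remark}\label{rem:pon}
The choice $T=X$ gives the decode-forward rate. A kernel $p(t|x,u)$ gives the partial decode-forward rate of \cite{cov79},
\[
R_{\mathrm{PDF}}(W)=\max_{p(t,x,u)}\min\{I(T;Z|U)+I(X;Y|U,T),\ I(X,U;Y)\}\le C(W).
\]
A kernel $p(t|u,z)$ gives $F_1=I(X;Y,T|U)$, and $F_1\le F_2$ then reads $I(T;Z|U)\le I(T,U;Y)$. This is the coordinated compress-forward problem of \cite{pon26}, in the relaxed form studied in \cite{shi26}. Thus $C^*$ contains the three rates of \cite{pon26}, as well as the scheme that beats them in \cite{shi26}.
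\end{remark}

Theorem \ref{thm:sat} also gives a test for tightness of the cutset bound.

\begin{corollary}\label{cor:cut}
Suppose that $W$ has conditionally independent outputs or strictly positive entries, and that $\Ccut(W)<\Cbc(W)$. Then the three equalities
\[
R_{\mathrm{PDF}}(W)=\Ccut(W),\qquad C(W)=\Ccut(W),\qquad \Csat(W)=\Ccut(W)
\]
are equivalent.
\end{corollary}

\section{Constructions and Proofs}\label{sec:proofs}

\subsection{A Superactivated Relay Channel}

In this section, we prove Theorem \ref{thm:super}. Let $L=\lceil 2/\varepsilon\rceil$. Choose $q=2^s$ so large that
\[
2sL\le q\qquad\text{and}\qquad (s+2)L/q\le\varepsilon,
\]
and put $\alpha=L/q$. The source input of $W$ is $X\in\{0,1\}^q$. In each slot, the channel independently draws
\begin{itemize}
\item a flag that declares the slot \emph{active} with probability $\alpha$;
\item a uniformly random function $\phi:\{0,1\}^q\to[q^2]$;
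\item independent uniform keys $S_1,\dots,S_{q^2}\in\{0,1\}^q$.
\end{itemize}
The relay observes the flag, the function and the keys. The destination observes $X\oplus S_{\phi(X)}$ in an active slot, and an erasure otherwise. In addition, the relay inputs $L$ bits per slot, which the destination receives without noise.

\begin{lemma}
For some $N$, we have $C(W\times\mathcal L_{1,N})\ge L/2$.
\end{lemma}

\begin{proof}
Divide time into frames of $q$ slots. In one frame, the source sends independent uniform words $X_1,\dots,X_q$ over $W$. The relay selects the first $L$ active slots, or all of them if there are fewer.

Throughout the next frame, the source presents to $\mathcal L_{1,N}$ the table of all bits of $\phi(X_i)$, for all $i\in[q]$ and all functions $\phi$. The relay reads $\phi_i(X_i)$ for each selected slot $i$. This takes at most $2sL\le q$ slots. In a third frame, the relay forwards the corresponding keys, which takes at most $qL$ bits. The destination knows which slots were selected, and it recovers their words.

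Successive instances can be pipelined. The number $\beta$ of active slots in a frame has mean $L$ and variance at most $L$. By \eqref{eq:multi}, the capacity is at least
\[
\E\min\{\beta,L\}=L-\tfrac12\E|\beta-L|\ge L-\tfrac12\sqrt L\ge L/2 .\qedhere
\]
\end{proof}

\begin{lemma}
$C(W)\le (s+2)L/q$.
\end{lemma}

\begin{proof}
Fix any code of length $n$, and let $J$ be the $nL$ bits sent by the relay. They depend only on the channel state. Draw independent copies $X^{(1)},\dots,X^{(q)}$ of the random codeword, and pass all of them through the \emph{same} state sequence. For copy $l$, let $P^{(l)}$ list the keys used in the active slots, and let $Y^{(l)}$ list the masked words and erasures. Let $\Omega_l$ consist of all flags, all functions $\phi_i$, and $(X^{(j)},P^{(j)})_{j<l}$.

Since $X^{(l)}$ is independent of $(J,\Omega_l)$, the mutual information $I_n$ between the message and the destination's observations satisfies
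\begin{align}
I_n&\le I(X^{(l)};Y^{(l)}|J,\Omega_l)\nonumber\\
&\le H(Y^{(l)}|\Omega_l)-H(P^{(l)}|X^{(l)},\Omega_l)+I(P^{(l)};J|X^{(l)},\Omega_l).\label{eq:copy}
\end{align}
Call an active slot $i$ \emph{new} if $X^{(l)}_i\ne X^{(j)}_i$ for all $j<l$. Let $\nu\le\alpha n$ be the expected number of new slots.

Given $\Omega_l$, we can describe $Y^{(l)}$ as follows. For each active slot, use $s$ bits either to name an earlier copy with the same input or to declare the slot new. For each new slot, give the $q$ output bits. Hence
\[
H(Y^{(l)}|\Omega_l)\le \alpha ns+q\nu .
\]
In a new slot, $\phi_i(X_i^{(l)})$ equals one of the earlier values $\phi_i(X_i^{(j)})$ with probability at most $q/q^2$. Otherwise, copy $l$ uses a key that is uniform given $(X^{(l)},\Omega_l)$, independently across slots. Hence
\[
H(P^{(l)}|X^{(l)},\Omega_l)\ge q\nu(1-1/q)\ge q\nu-\alpha n .
\]
The last term of \eqref{eq:copy} does not change if we also condition on $(X^{(j)})_{j>l}$. By the chain rule, these terms sum over $l$ to at most $H(J)\le nL$. Averaging \eqref{eq:copy} over $l\in[q]$ gives
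\[
I_n\le\alpha n(s+1)+nL/q=n(s+2)L/q .\qedhere
\]
\end{proof}

By the choice of $L$ and $q$, the two lemmas prove Theorem \ref{thm:super}.

\subsection{Upper Bound for the Potential Capacity}

Let $W$ have conditionally independent outputs. The function $I(X;K)$ is concave in the input law and convex in the channel, and $\mathcal K(W_r)$ is convex and compact. By the minimax theorem, some channel $\kappa\in\mathcal K(W_r)$ has capacity $\sigma(W)$.

Take any code for $W\times V$. Pass $X^n$ through $\kappa$ to obtain $K^n$, and let $Z_i$ be the coordinate of $K_i$ indexed by $U_i$. This reproduces the joint law of the code, because $K_i$ is independent of $U_i$ and of the past, given $M$.

Given $K^n$, the relay's inputs to $V$ are causal functions of its observations in $V$ alone. Therefore \eqref{eq:multi} gives $I(M;Y'^n|K^n)\le nC(V)$. Also, given $(X^n,U^n)$, the output $Y^n$ is generated memorylessly and independently of $(M,Y'^n)$. It follows that
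\begin{align*}
I(M;Y^n,Y'^n)&\le I(M;K^n)+I(M;Y'^n|K^n)+I(X^n,U^n;Y^n)\\
&\le n\bigl[\sigma(W)+C(V)+\Cmac(W)\bigr].
\end{align*}
This proves the upper bound in Theorem \ref{thm:pot}.

\subsection{A Relay Channel Built from a Game}

For the lower bound, we need a partner that values information at the relay and information from the relay at the same time. Consider a game with finite sets of inputs $\mathcal G$, questions $\mathcal Q$ and answers $\mathcal O$. It is specified by a distribution on $\mathcal Q$ and by sets $\mathrm{Win}(g,Q)\subseteq\mathcal O$ of winning answers.

Given positive integers $m$ and $R_0$, we define a relay channel $V$ as follows. The source inputs $G\in\mathcal G$ and a payload $D\in\{0,1\}^m$. The channel draws a question $Q$ and independent uniform keys $S_o\in\{0,1\}^m$, $o\in\mathcal O$. The relay observes $Q$ and all the keys, and it inputs $R_0$ bits. The destination observes these bits, together with
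\[
G,\qquad Q,\qquad E=(D\oplus S_o)_{o\in\mathrm{Win}(G,Q)} .
\]
Thus the key of any one winning answer unlocks the payload.

Fix $\eta\in(0,1)$. For a distribution $\pi$ on $\mathcal G$, call a question $Q$ \emph{easy} if some answer $o$ satisfies $\pi\{g:o\in\mathrm{Win}(g,Q)\}>1-\eta$. Let $w(\pi)$ be the probability that the question is easy.

\begin{lemma}\label{lem:game}
$C(V)\le(1-\eta)R_0+\sup_\pi\,[H(\pi)+\eta\, m\, w(\pi)]$.
\end{lemma}

\begin{proof}
Fix a code of length $n$. Let $J$ be the relay's $nR_0$ bits, and let $\pi_i$ be the law of $G_i$. The mutual information between the message and the destination's observations is at most
\begin{equation}\label{eq:gamesplit}
\sum_{i=1}^n H(\pi_i)+I(M;E^n,J|G^n,Q^n).
\end{equation}
From now on, condition on a value of $Q^n$, and write $\Gamma=I(M;E^n,J|G^n)$. Then $J$ is a function of the keys, and the keys are independent of $M$.

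Call slot $i$ easy if $Q_i$ is easy for $\pi_i$. Let $n_e$ be the number of easy slots, and let $S_e$ and $D_e$ collect all keys and all payloads of these slots. Enumerate the remaining keys as $\tilde S_1,\tilde S_2,\dots$. Let $\Lambda$ be the set of indices of the remaining keys that belong to winning answers. The set $\Lambda$ is a function of $G^n$, and it contains any given index with probability at most $1-\eta$.

Because the keys are independent, every fixed index set $\lambda$ satisfies
\[
I(\tilde S_\lambda;J|S_e)\le\sum_{j\in\lambda}I(\tilde S_j;J|S_e,\tilde S_1,\dots,\tilde S_{j-1}).
\]
The sum of these terms over all $j$ is $H(J|S_e)$. Averaging over $G^n$, which is independent of the keys, gives
\begin{equation}\label{eq:shearer}
H(J|G^n,S_e,\tilde S_\Lambda)\ge\eta H(J|S_e).
\end{equation}

We bound $\Gamma$ in two ways. Given $G^n$, the ciphertexts $E^n$ are independent of $M$. Given $M$, they are equivalent to the keys that they use. Hence, by \eqref{eq:shearer},
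\begin{equation}\label{eq:gamma1}
\Gamma=I(M;J|G^n,E^n)\le H(J)-H(J|G^n,S_e,\tilde S_\Lambda)\le nR_0-\eta H(J|S_e).
\end{equation}
For the second bound, let $\tilde E$ be the ciphertexts of the slots that are not easy. The other ciphertexts are functions of $(G^n,D_e,S_e)$. Given $G^n$, the pair $(S_e,\tilde E)$ is independent of $M$. Hence
\begin{align}
\Gamma&\le H(D_e)+I(M;J|G^n,D_e,S_e,\tilde E)\nonumber\\
&\le mn_e+H(J|S_e)-H(J|G^n,S_e,\tilde S_\Lambda)\le mn_e+(1-\eta)H(J|S_e).\label{eq:gamma2}
\end{align}
Adding $1-\eta$ times \eqref{eq:gamma1} to $\eta$ times \eqref{eq:gamma2} gives
\[
\Gamma\le(1-\eta)nR_0+\eta mn_e .
\]
The average of $n_e$ over $Q^n$ is $\sum_i w(\pi_i)$. Substituting into \eqref{eq:gamesplit} proves the lemma.
\end{proof}

\subsection{Lower Bound for the Potential Capacity}

Let $W$ have orthogonal sender components. Write $\sigma=\sigma(W)$, and let $p(a)$ attain the maximum in its definition. Fix a product law $p(b)p(u)$. We prove that
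\begin{equation}\label{eq:potlower}
\Cpot(W)\ge\sigma+I(B,U;Y).
\end{equation}
Let $W^\ell$ be the product of $\ell$ copies of $W$. Adding these copies one at a time shows that, for every $V$,
\begin{equation}\label{eq:telescope}
C(W^\ell\times V)-C(V)\le\ell\,\Cpot(W).
\end{equation}

Fix $\delta,\eta\in(0,1/2)$, and consider the following game. The inputs are $\mathcal G=\mathcal A^\ell$ and the answers are $\mathcal O=\mathcal Z^\ell$. The question has i.i.d.\ coordinates $Q_1,\dots,Q_\ell$. Each coordinate is blank with probability $1-\delta$, and it is uniform on $\mathcal U$ otherwise. An answer $o$ wins if, for all $(a,u,z)$,
\begin{equation}\label{eq:win}
\Bigl|\frac1\ell\#\{j:(G_j,Q_j,o_j)=(a,u,z)\}-\frac{\delta}{|\mathcal U|}p(a)W_r(z|a,u)\Bigr|\le\eta .
\end{equation}

\begin{lemma}\label{lem:entropy}
For fixed $\delta$, there is a function $\gamma(\eta)\ge0$, independent of $\ell$ and tending to $0$ as $\eta\to0$, such that $w(\pi)>1-\eta$ implies
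\[
H(\pi)\le\ell\,[H(p)-\sigma+\gamma(\eta)].
\]
\end{lemma}

\begin{proof}
Let $G\sim\pi$ be independent of $Q$, and let $f(Q)$ be an answer with the largest winning probability. Then $f(Q)$ wins with probability at least $(1-\eta)^2\ge1-2\eta$. Let $\tau$ be uniform on $[\ell]$ and independent of $(G,Q)$. By \eqref{eq:win}, the probability that $(G_\tau,Q_\tau,f_\tau(Q))=(a,u,z)$ is within $3\eta$ of $\delta p(a)W_r(z|a,u)/|\mathcal U|$.

Let $K_u$ be the value of $f_\tau$ on the question obtained from $Q$ by replacing $Q_\tau$ with $u$. Then $(G_\tau,K)$ is independent of $Q_\tau$. Consequently,
\begin{equation}\label{eq:approx}
\bigl|\Pr(G_\tau=a,K_u=z)-p(a)W_r(z|a,u)\bigr|\le3\eta|\mathcal U|/\delta\quad\text{for all }a,u,z.
\end{equation}
Since $K$ is a function of $(\tau,Q)$, we also have
\[
H(\pi)\le\ell H(G_\tau|\tau)=\ell H(G_\tau|\tau,K)\le\ell H(G_\tau|K).
\]
The laws on the fixed alphabet $\mathcal A\times\mathcal Z^{\mathcal U}$ that satisfy \eqref{eq:approx} form a compact set. As $\eta\to0$, these sets decrease to the set of laws given by the input $p$ and a channel in $\mathcal K(W_r)$. The largest conditional entropy on them therefore decreases to $H(p)-\sigma$.
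\end{proof}

We now choose the parameters of the channel $V$ built from this game. Put
\begin{gather*}
r_1=(1-\delta)I(B;Y),\qquad r_2=(1-\delta)I(U;Y|B),\qquad c=\lceil2\delta\ell\log|\mathcal Z|\rceil,\\
m=\lceil\eta^{-2}\ell\log(2|\mathcal A||\mathcal U|)\rceil,\qquad R_0=\lceil m+c-\ell r_2\rceil+1 .
\end{gather*}
If $w(\pi)\le1-\eta$, then $H(\pi)+\eta mw(\pi)\le\eta m$, because $H(\pi)\le\eta^2m$. Otherwise, Lemma \ref{lem:entropy} applies. Since $H(p)\ge\sigma$, in both cases Lemma \ref{lem:game} yields
\begin{equation}\label{eq:Valone}
C(V)\le m+c+2-(1-\eta)\ell r_2+\ell\,[H(p)-\sigma+\gamma(\eta)].
\end{equation}

Next, we describe a scheme for $W^\ell\times V$. In each slot, the source inputs $G\sim p^{\otimes\ell}$ and an independent uniform payload to $V$. In the following slot, it inputs $A=G_j$ to the $j$th copy of $W$. Whenever $Q_j$ is not blank, the relay inputs $U=Q_j$ to that copy and records its observation as $o_j$. It fills the other coordinates of $o$ with a fixed symbol.

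By the law of large numbers, except with a probability $e_\ell\to0$, the answer $o$ wins and $Q$ has at most $2\delta\ell$ nonblank coordinates. When $Q$ has at most that many, $m+c$ bits suffice to describe $(o,S_o)$ to the destination, which knows $Q$.

The inputs $B$, and the inputs $U$ at blank coordinates, are still free. The destination discards the outputs at nonblank coordinates. Each copy of $W_d$ then becomes a multiple-access channel with independent erasures of probability $\delta$. Its capacity region contains $(r_1,r_2)$ \cite[Chapter 4]{el11}.

We use random multiple-access codes over long blocks of slots. The source sends an additional message at a rate approaching $\ell r_1$. The relay sends the descriptions from the previous block, which is possible because $R_0+\ell r_2>m+c$. The destination learns the additional message and every $G$, and it learns each payload with probability approaching $1-e_\ell$. By \eqref{eq:multi},
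\begin{equation}\label{eq:Vjoint}
C(W^\ell\times V)\ge\ell r_1+\ell H(p)+(1-e_\ell)m .
\end{equation}

Subtract \eqref{eq:Valone} from \eqref{eq:Vjoint}, apply \eqref{eq:telescope}, and let $\ell\to\infty$. Since $m=O(\ell)$, we obtain
\[
\Cpot(W)\ge\sigma-\gamma(\eta)+r_1+(1-\eta)r_2-2\delta\log|\mathcal Z| .
\]
Letting $\eta\to0$ and then $\delta\to0$ proves \eqref{eq:potlower}, and hence the exact formula in Theorem \ref{thm:pot}.

Finally, suppose only that $W$ has conditionally independent outputs. The same construction with $A=X$, $r_1=r_2=0$ and no multiple-access code gives $\Cpot(W)\ge\sigma(W)$. For the other lower bound, let $V$ be a noiseless source-to-relay link of more than $\Cmac(W)$ bits. Then $C(V)=0$, while decode-forward achieves $\Cmac(W)$ on $W\times V$. This completes the proof of Theorem \ref{thm:pot}.

\subsection{Upper Bound for the Saturated Potential Capacity}

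We use the following observation twice. Suppose that $X$ is a function of $M$, that $U$ is a function of $T$, and that $(M,T)\to(X,U,Z)\to Y$ is a Markov chain. Then
\begin{align}
H(Y|M,T)-H(Z|M,T)&=H(Y|X,U,Z)-H(Z|Y,M,T)\nonumber\\
&\ge H(Y|X,U,Z)-H(Z|Y,X,T)\label{eq:key1}\\
&=H(Y|X,T)-H(Z|X,T).\nonumber
\end{align}
In particular,
\begin{equation}\label{eq:key2}
I(M;Y|T)-I(M;Z|T)\le I(X;Y|T)-I(X;Z|T)\le I(X;Y|U,Z).
\end{equation}
For the last step, the middle expression is at most $I(X;Y|Z,T)$, and the Markov chain bounds this by $I(X;Y|U,Z)$.

The next lemma follows the argument of \cite{el22}. We include the proof because we need it for channels with self-interference.

\begin{lemma}\label{lem:egn}
Every relay channel satisfies $C(W)\le C^*(W)$.
\end{lemma}

\begin{proof}
For a code of length $n$, put $T_i=(Z^{i-1},Y_{i+1}^n)$. The destination's observations are not fed back. We may therefore generate $(M,Z^n)$ first, and then draw the $Y_i$ independently given $(X_i,U_i,Z_i)$. Thus $(M,T_i)\to(X_i,U_i,Z_i)\to Y_i$ is a Markov chain, and \eqref{eq:key1} and \eqref{eq:key2} apply.

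Summing $H(Z^{i-1},Y_i^n)-H(Z^i,Y_{i+1}^n)$ over $i$ gives
\begin{equation}\label{eq:csiszar}
H(Y^n)-H(Z^n)=\sum_{i}\bigl[H(Y_i|T_i)-H(Z_i|T_i)\bigr],
\end{equation}
and the same identity holds given $M$. Moreover,
\[
H(Z^n)\le\sum_iH(Z_i|U_i),\qquad H(Z^n|M)=\sum_iH(Z_i|X_i,U_i).
\]
Subtracting the two versions of \eqref{eq:csiszar} and using \eqref{eq:key2} gives
\[
I(M;Y^n)\le\sum_i\bigl[I(X_i;Z_i|U_i)+I(X_i;Y_i|T_i)-I(X_i;Z_i|T_i)\bigr].
\]
Using only the conditional version of \eqref{eq:csiszar}, together with \eqref{eq:key1}, gives
\[
I(M;Y^n)\le\sum_i\bigl[H(Y_i)-H(Y_i,Z_i|X_i,U_i)+H(Z_i|X_i,Y_i,T_i)\bigr].
\]
Choose a uniform time index and include it in $T$. Removing the index from the conditioning can only increase $I(X;Z|U)$ and $H(Y)$. The two bounds are therefore at most $nF_1$ and $nF_2$ for one law of the form \eqref{eq:joint}.
\end{proof}

We now prove \eqref{eq:satupper}. Take any law of the form \eqref{eq:joint} for $W\times V$, with auxiliary variable $T$, and let $F_1^\times,F_2^\times$ be its two rate expressions. Put
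\[
M=(X,X'),\qquad T_1=(T,U,U',Y'),\qquad T_2=(T,U,U',Z).
\]
Both $(M,T_1)\to(X,U,Z)\to Y$ and $(M,T_2)\to(X',U',Z')\to Y'$ are Markov chains. In particular, $T_1$ is an admissible auxiliary variable for $W$. Let $F_1,F_2$ be its rate expressions. By the chain rule and \eqref{eq:key2},
\begin{align*}
F_1^\times&=I(M;Z,Z'|U,U')+\bigl[I(M;Y|T_1)-I(M;Z|T_1)\bigr]\\
&\qquad+\bigl[I(M;Y'|T_2)-I(M;Z'|T_2)\bigr]\\
&\le I(X;Z|U)+I(X';Z'|U')+\bigl[I(X;Y|T_1)-I(X;Z|T_1)\bigr]+I(X';Y'|U',Z')\\
&\le F_1+\Cbc(V).
\end{align*}
Given $(X,U,Y)$, the observation $Z$ is independent of $(X',U',Y')$. Hence
\[
I(T;Z,Z'|M,U,U',Y,Y')\ge H(Z|X,U,Y)-H(Z|M,Y,T_1)\ge I(T_1;Z|X,U,Y).
\]
Also, $I(M,U,U';Y,Y')\le I(X,U;Y)+I(X',U';Y')$. Together, these give
\[
F_2^\times\le F_2+\Cmac(V).
\]
Applying Lemma \ref{lem:egn} to $W\times V$ now proves \eqref{eq:satupper}.

\subsection{Lower Bound for the Saturated Potential Capacity}

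The relay cannot apply the kernel $p(t|x,u,z)$ by itself, since it does not know $X$. In the following scheme, the source compresses every possible relay observation in advance, and the relay looks up the information that it is missing.

Fix a law \eqref{eq:joint} that attains $C^*(W)$. Choose rates arbitrarily close to the boundaries in
\begin{gather*}
R_u<I(U;Y),\qquad R_x<I(X;Y,T|U),\qquad R_t>I(T;X,Z|U),\\
R_a>R_t-I(T;Z|U),\qquad R_b>R_t-I(T;Y|U).
\end{gather*}
A rate whose upper bound is zero is set to zero. In the limit, we have
\begin{align*}
R_u+R_a&=I(U;Y)+I(T;X|U,Z)\le\log(|\mathcal U||\mathcal X|),\\
R_b&=I(T;X,Z|U,Y)\le\log(|\mathcal X||\mathcal Z|).
\end{align*}
So we may take $R_f=k-\max\{R_u+R_a,R_b\}>0$.

The message is a triple $(m_u,m_x,m_f)$ with rates $(R_u,R_x,R_f)$. Draw codewords $U^n(m_u)$ from $p(u)$. For each of them, independently superpose $2^{nR_x}$ codewords $X^n(m_u,m_x)$ from $p(x|u)$ and $2^{nR_t}$ codewords $T^n(m_u,l)$ from $p(t|u)$. Give each $l$ two independent uniform bin indices, of rates $R_a$ and $R_b$. Let $N=|\mathcal Z|^n$. One instance of the scheme takes four frames of $n$ slots.
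\begin{enumerate}
\item The source sends $(m_u,m_f)$ to the relay over the tunable link, using tables with identical entries.
\item The source and the relay send $X^n(m_u,m_x)$ and $U^n(m_u)$ over $W$.
\item For every $z^n$, the source picks an index $l(z^n)$ such that $(U^n,X^n,z^n,T^n(m_u,l))$ is jointly typical, if there is one. It sends the first bin index of $l(z^n)$ on subchannel $z^n$. The relay listens to subchannel $Z^n$. In that bin, it finds the unique index whose codeword is jointly typical with $(U^n,Z^n)$.
\item The relay sends $m_f$ and the second bin index to the destination over the tunable link.
\end{enumerate}
The destination uses joint typicality three times. It decodes $m_u$ from $Y^n$, then $l$ from its bin and $(U^n,Y^n)$, and finally $m_x$ from $(U^n,T^n,Y^n)$.

The error analysis uses the covering, conditional typicality and packing lemmas of \cite[Chapters 2 and 3]{el11}. Since $R_t>I(T;X,Z|U)$, the index $l(Z^n)$ exists with probability tending to one. Given $(X^n,U^n,Z^n)$, the output $Y^n$ is memoryless and independent of the $T$-codebook. So all five sequences are jointly typical with probability tending to one.

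Given $U^n$, the $T$-codebook is independent of $(Z^n,Y^n)$. The expected numbers of its codewords that are typical with $(U^n,Z^n)$ and with $(U^n,Y^n)$ thus have exponents at most $R_t-I(T;Z|U)$ and $R_t-I(T;Y|U)$, up to the typicality slack. The bins are independent of the codewords and of the selected index, so both searches for $l$ succeed. The message $m_u$ is decoded because $R_u<I(U;Y)$. Given $U^n$, the wrong $X$-codewords are independent of $(T^n,Y^n)$, so $m_x$ is decoded because $R_x<I(X;Y,T|U)$.

Hence some choice of codebooks has error probability $e_n\to0$. For fixed $n$, start a new instance in every frame. The two hops of the tunable link then carry rates $R_u+R_f+R_a\le k$ and $R_f+R_b\le k$. Rounding to whole slots costs $O(1)$ bits per frame. Different instances use different channel uses and are independent. By Fano's inequality and \eqref{eq:multi},
\[
C(W\times\mathcal L_{k,N})\ge(1-e_n)(R_u+R_x+R_f)-O(1/n).
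\]
As the rates approach their boundaries, we have $R_x-R_a\to F_1$ and $R_u+R_x-R_b\to F_2$. Therefore $R_u+R_x+R_f\to k+\min\{F_1,F_2\}$. The capacity is nondecreasing in $N$, so this and \eqref{eq:satupper} give \eqref{eq:satlower}. Since $\mathcal L_{k,N}$ is saturated, Theorem \ref{thm:sat} follows.

\subsection{Tightness of the Cutset Bound}

It remains to prove Corollary \ref{cor:cut}. By Theorem \ref{thm:sat} and \eqref{eq:key2},
\[
R_{\mathrm{PDF}}\le C\le\Csat=C^*\le\Ccut .
\]
So it suffices to show that $C^*=\Ccut$ implies $R_{\mathrm{PDF}}=\Ccut$. Take a law \eqref{eq:joint} with $\min\{F_1,F_2\}=\Ccut$. Its input law $p(x,u)$ attains the cutset bound.

We claim that $I(X,U;Y)=\Ccut$. Both cut expressions are concave in $p(x,u)$. If $I(X,U;Y)>\Ccut$, then mixing in a small amount of a law that attains $\Cbc>\Ccut$ would raise both of them above $\Ccut$, which is impossible.

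It follows that $I(T;Z|X,U,Y)=0$, so $p(t|x,u,z)=p(t|x,u,y)$ whenever $p(x,u,y,z)>0$. Under either assumption on $W$, the support of $(Y,Z)$ given $(x,u)$ is a product set. Hence $p(t|x,u,z)$ does not depend on $z$ on this support. By Remark \ref{rem:pon}, $\min\{F_1,F_2\}\le R_{\mathrm{PDF}}$, which proves the corollary.

\section{Concluding Remarks}\label{sec:conclusion}

The formula of \cite{pon26} fails because it gains too little when channels are placed in parallel. Our results show that even an additive formula would gain too little. Let $\Phi$ be any upper bound on relay capacity that charges a tunable link no more than its cut capacities, that is, $\Phi(W\times\mathcal L_{k,N})\le\Phi(W)+k$ for all $W,k,N$. By Theorem \ref{thm:sat}, $\Phi\ge C^*$ on every channel. The proof of \eqref{eq:satupper} shows that $C^*$ is itself such a bound, so it is the smallest one. By Theorem \ref{thm:super}, every such $\Phi$ is at least $1/\varepsilon-1$ on some channel of capacity at most $\varepsilon$.

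We have not determined the ordinary capacity $C(W)$. We also do not know $\Cpot(W)$ for general channels, although Theorem \ref{thm:pot} gives it within a factor of two when the outputs are conditionally independent. Finally, our constructions use very large alphabets, and it would be interesting to find the smallest channels that show a substantial gain.

\end{document}
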